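# The Exact Step-Size Condition for the Auxiliary Problem Method With Pseudo-Dunn Operators and Steps at Most 2b/t

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auxiliary problem method for a solvable variational inequality in a reflexive Banach space. The operator has the pseudo-Dunn property with constant $t$, the auxiliary function is differentiable and strongly convex with modulus $b$, and the steps lie in $(0,2b/t]$. We determine all such step sequences for which the weak cluster points of the iterates are always solutions. The answer is a uniform version of Groetsch's condition $\sum\varepsilon_k(2b/t-\varepsilon_k)=\infty$. Sufficiency needs no continuity assumption on the operator, no Lipschitz assumption on the auxiliary function, and no monotonicity or positive lower bound for the steps. Necessity holds already for compact linear cocoercive operators in Hilbert space and nearly quadratic auxiliary functions. In finite dimensions, the exact condition is Groetsch's own.

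## §1 Introduction

The auxiliary problem principle of Cohen [6] replaces a variational inequality with operator $T$ by a sequence of strongly convex problems, built from an auxiliary function $M$ and steps $\varepsilon_k$. Zhu and Marcotte [12] studied such schemes for cocoercive operators, that is, operators with the Dunn property. El Farouq [7] treated the larger class of operators with the pseudo-Dunn property. Zeng, Lin and Yao [11] extended the analysis to variational-like inequalities.

Our starting point is the set-valued version in [1, Theorem 3.4]. Let $t$ be the pseudo-Dunn constant of $T$, let $b$ be the strong monotonicity constant of $M'$, and put
$$\lambda:=\frac{2b}{t}.$$
For a solvable problem, that theorem states that all weak cluster points of the iterates are solutions, provided that

- $T$ is weakly monotone and upper semicontinuous from the weak to the norm topology;
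- $M'$ is Lipschitz continuous;
- the steps are nonincreasing and stay in a compact subinterval of $(0,\lambda)$.

(The standing assumption $\sum\varepsilon_k^2<\infty$ of [1] conflicts with the last item, so we read that theorem without it.)

We remove the first two items and replace the third by a condition that is necessary and sufficient among steps in $(0,\lambda]$. Write $\sigma_k=\sum_{l<k}\varepsilon_l$. Consider Groetsch's condition
$$\sum_{k=0}^\infty\varepsilon_k(\lambda-\varepsilon_k)=\infty \tag{G}$$
and its uniform version
$$\sigma_k\to\infty,\quad\text{and}\quad\exists\,W,\delta>0\ \ \forall\,m<j:\quad \sigma_j-\sigma_m\ge W\ \Longrightarrow\ \sum_{k=m}^{j-1}\varepsilon_k(\lambda-\varepsilon_k)\ge\delta. \tag{UG}$$
For steps in $(0,\lambda]$, we prove that the conclusion of [1, Theorem 3.4] holds for all solvable pseudo-Dunn problems in reflexive spaces if and only if (UG) holds. It holds for all finite-dimensional ones if and only if (G) holds. The precise statement is Corollary 4.5.

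Every nonsummable sequence in $(0,\lambda]$ with $\limsup\varepsilon_k<\lambda$ satisfies (UG). So does $\lambda,\lambda/2,\lambda,\lambda/2,\dots$. The sequence $\varepsilon_k=\lambda(1-\frac1{k+2})$ satisfies (G) but not (UG).

Two other lines of work are close to ours. Bùi and Combettes [5] analyze Bregman forward-backward splitting in reflexive spaces. They allow more general kernels and backward operators, but their operators are monotone, and their cocoercive case keeps the steps away from both $0$ and $\lambda$.

Secondly, for an unconstrained cocoercive problem in Hilbert space with $M=\frac b2\|\cdot\|^2$, the method is a Krasnosel'skiĭ–Mann iteration. It then converges weakly under (G) by the work of Groetsch [8] and Reich [9], and strongly in the linear case by Bartz, Bauschke and Gao [3]. Theorem 4.4 shows that (G) ceases to be sufficient when the condition number of $M$ may exceed $1$ by any amount. To our knowledge, this phenomenon and the criterion (UG) are new.

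## §2 Preliminaries

Let $X$ be a real reflexive Banach space, $C\subset X$ a nonempty closed convex set, and $T$ a set-valued operator from $C$ into $X^*$ with nonempty values and graph $G(T)$. The problem $(P1)$ is to find $(x^*,y^*)\in G(T)$ such that
$$\langle y^*,z-x^*\rangle\ge0,\quad\forall z\in C. \tag{1}$$

**Definition 2.1.** The operator $T$ has the *pseudo-Dunn property* with constant $t>0$ if, for all $(x_1,y_1),(x_2,y_2)\in G(T)$,
$$\langle y_1,x_2-x_1\rangle\ge0\ \Longrightarrow\ \langle y_2,x_2-x_1\rangle\ge\frac1t\|y_2-y_1\|^2.$$
It is *$\alpha$-strongly pseudomonotone*, where $\alpha>0$, if the same implication holds with $e\|x_2-x_1\|^\alpha$ on the right, for some $e>0$.

An *auxiliary function with modulus $b>0$* is a lower semicontinuous convex function $M:X\to(-\infty,\infty]$ that is finite on a neighborhood of $C$, Gâteaux differentiable at each point of $C$, and satisfies
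$$D(z,x):=M(z)-M(x)-\langle M'(x),z-x\rangle\ge\frac b2\|z-x\|^2,\quad\forall x,z\in C. \tag{2}$$
Inequality (2) is equivalent to strong monotonicity of $M'$ on $C$ with constant $b$. Since $C$ lies in the interior of the domain of $M$, the function $M$ is continuous and $M'$ is locally bounded at each point of $C$.

We state the algorithm in the form used in the convergence proofs of [1].

**Algorithm 1.** Start from $x_0\in C$. Given $x_k$, take $y_k\in T(x_k)$ and let $x_{k+1}\in C$ solve the auxiliary problem $(P2)$:
$$\langle\varepsilon_ky_k+M'(x_{k+1})-M'(x_k),\,z-x_{k+1}\rangle\ge0,\quad\forall z\in C. \tag{3}$$

An index $k$ is called *long* if $\varepsilon_k>\lambda/2$, and *short* otherwise. A weak cluster point is the weak limit of a subsequence.

## §3 Convergence Results With the Pseudo-Dunn Property

We begin this section by checking that Algorithm 1 is well defined and that the required continuity of $T$ is automatic. We then obtain a descent inequality for arbitrary steps in $(0,\lambda]$ and derive the convergence theorems from it. Our hypotheses are the following.

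**Assumption 1.**

(i) $T$ has the pseudo-Dunn property with constant $t$ on $C$, and $(P1)$ has a solution.

(ii) $M$ is an auxiliary function with modulus $b$.

(iii) $0<\varepsilon_k\le\lambda=2b/t$ for every $k$.

**Proposition 3.1.** *Under Assumption 1, $T$ is single-valued and each problem $(P2)$ has exactly one solution.*

Proof : Taking $x_1=x_2$ in Definition 2.1 gives $y_1=y_2$. Next, (3) is the optimality condition for minimizing $\varepsilon_k\langle y_k,\cdot\rangle+D(\cdot,x_k)$ over $C$. This function is convex, lower semicontinuous and coercive on $C$, so it has a minimizer. Uniqueness follows from the strong monotonicity of $M'$. □

Fix a solution $x^*$, and put
$$y^*=Tx^*,\qquad g(x)=\langle y^*,x-x^*\rangle,\qquad h(x)=\langle Tx,x-x^*\rangle.$$
By (1) and the pseudo-Dunn property, every $x\in C$ satisfies
$$\|Tx-y^*\|^2\le t\,h(x),\qquad 0\le g(x)\le h(x)+\|x-x^*\|\sqrt{t\,h(x)}. \tag{4}$$

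**Proposition 3.2.** *Under Assumption 1 (i), $T$ is bounded and Hölder continuous with exponent $\frac12$ on each bounded subset of $C$.*

Proof : Let $K$ be the intersection of $C$ with a closed ball centered at $x^*$. The implied constants below may depend on $K$. By (4),
$$\|Tx-y^*\|^2\le t\,(\|y^*\|+\|Tx-y^*\|)\,\|x-x^*\|,$$
so $T$ is bounded on $K$.

Let $x,z\in K$ with $\|x-z\|=s^2$ and $0<s<1$. Put $w=x^*+(1-s)(x-x^*)$. Then
$$\langle Tw,x-w\rangle=\tfrac s{1-s}h(w)\ge s\,h(w)\ge0,$$
and hence $\|Tx-Tw\|^2\le ts\,h(x)=O(s)$. There are two cases.

If $\langle Tw,z-w\rangle\ge0$, then $\|Tz-Tw\|^2\le t\langle Tz,z-w\rangle=O(s)$. Thus $\|Tx-Tz\|=O(\sqrt s)$.

Otherwise $s\,h(w)\le\langle Tw,x-z\rangle=O(s^2)$. By (4), $\|Tw-y^*\|=O(\sqrt s)$, and thus $\|Tx-y^*\|=O(\sqrt s)$.

The same alternative holds with $x$ and $z$ exchanged. In every case $\|Tx-Tz\|=O(\sqrt s)$, so $T$ is continuous on $K$.

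Now take any $x,z\in K$. There is $w\in[x,z]$ with $\langle Tw,x-w\rangle\ge0$ and $\langle Tw,z-w\rangle\ge0$. Indeed, if neither endpoint works, then $\langle T(\cdot),z-x\rangle$ changes sign on the segment, and we take a zero of it. The pseudo-Dunn property bounds both $\|Tx-Tw\|^2$ and $\|Tz-Tw\|^2$ by $O(\|x-z\|)$. □

The operator $Tx=1+\sqrt x$ on $[0,1]$ shows that the exponent cannot be improved. The next lemma takes the place of weak-to-norm continuity.

**Lemma 3.3.** *Under Assumption 1 (i), if $z_n\in C$, $z_n\rightharpoonup\bar x$ and $h(z_n)\to0$, then $\bar x$ solves $(P1)$.*

Proof : We have $\bar x\in C$. By (4), $Tz_n\to y^*$ in norm and $g(\bar x)=0$. Let $w=x^*+s(\bar x-x^*)$ with $0<s<1$, and suppose that $Tw\ne y^*$. By (4),
$$\langle Tw,\bar x-w\rangle=\tfrac{1-s}s\,h(w)>0.$$
Hence $\langle Tw,z_n-w\rangle>0$ for large $n$, and therefore
$$\|Tz_n-Tw\|^2\le t\langle Tz_n,z_n-w\rangle\longrightarrow t(1-s)g(\bar x)=0.$$
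This contradicts $Tw\neq y^*$. So $Tw=y^*$ for every $s\in(0,1)$, and Proposition 3.2 gives $T\bar x=y^*$. Finally, $\langle T\bar x,z-\bar x\rangle=g(z)-g(\bar x)\ge0$ for all $z\in C$. □

The proof in [1], which goes back to [7], uses the Lyapunov function $D(x^*,x_k)+\varepsilon_kg(x_k)$. The variable weight $\varepsilon_k$ is the reason that the steps must decrease there. We use the constant weight $\lambda$ instead.

**Lemma 3.4.** *Under Assumption 1, the function $\Lambda(x):=D(x^*,x)+\lambda g(x)$ satisfies*
$$\Lambda(x_{k+1})\le\Lambda(x_k)-\frac{\varepsilon_k(\lambda-\varepsilon_k)}{2\lambda-\varepsilon_k}\,h(x_k). \tag{5}$$
*Moreover, for $k\le j$,*
$$\|x_j-x_k\|^2\le\frac2b(\sigma_j-\sigma_k)\Big(g(x_k)+\frac1\lambda\sum_{l=k}^{j-1}\varepsilon_lh(x_l)\Big). \tag{6}$$

Proof : Write $\varepsilon=\varepsilon_k$, $d=x_{k+1}-x_k$, $e=Tx_k-y^*$ and $a=-\langle Tx_k,d\rangle$. Taking $z=x_k$ in (3) gives $\varepsilon a\ge b\|d\|^2$. Taking $z=x^*$ gives
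$$\begin{aligned}D(x^*,x_{k+1})-D(x^*,x_k)&=-D(x_{k+1},x_k)+\langle M'(x_k)-M'(x_{k+1}),x^*-x_{k+1}\rangle\\&\le-\tfrac b2\|d\|^2-\varepsilon h(x_k)+\varepsilon a.\end{aligned}$$
Also,
$$g(x_{k+1})-g(x_k)=-a-\langle e,d\rangle. \tag{7}$$
Since $\varepsilon\le\lambda$, these relations yield
$$\begin{aligned}\Lambda(x_{k+1})-\Lambda(x_k)&\le-\varepsilon h(x_k)-\tfrac b2\|d\|^2-(\lambda-\varepsilon)a+\lambda\|e\|\|d\|\\&\le-\varepsilon h(x_k)-\frac{b(2\lambda-\varepsilon)}{2\varepsilon}\|d\|^2+\lambda\|e\|\|d\|\\&\le-\varepsilon h(x_k)+\frac{\lambda^2\varepsilon}{2b(2\lambda-\varepsilon)}\|e\|^2.\end{aligned}$$
Now $\|e\|^2\le t\,h(x_k)$ and $\lambda t=2b$ give (5).

From (7) we also get
$$g(x_{k+1})-g(x_k)\le-\frac b\varepsilon\|d\|^2+\|e\|\|d\|\le-\frac b{2\varepsilon}\|d\|^2+\frac\varepsilon\lambda h(x_k).$$
Sum this from $k$ to $j-1$ and use $g(x_j)\ge0$. Then (6) follows from the Cauchy–Schwarz inequality
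$$\|x_j-x_k\|^2\le(\sigma_j-\sigma_k)\sum_{l=k}^{j-1}\frac{\|x_{l+1}-x_l\|^2}{\varepsilon_l}.\qquad\square$$

We can now prove the main convergence theorem.

**Theorem 3.5.** *Under Assumption 1, the sequence $\{x_k\}$ of Algorithm 1 is bounded. If (UG) also holds, then*
$$h(x_k)\to0,\qquad\|Tx_k-y^*\|\to0,\qquad\|x_{k+1}-x_k\|\to0,$$
*and all weak cluster points of $\{x_k\}$ solve $(P1)$.*

Proof : Put $h_k=h(x_k)$. Since $\Lambda(x)\ge\frac b2\|x-x^*\|^2$, inequality (5) shows that $\{x_k\}$ is bounded and that
$$\sum_k\varepsilon_k(\lambda-\varepsilon_k)h_k<\infty,\qquad\text{hence}\qquad\sum_{k\text{ short}}\varepsilon_kh_k<\infty. \tag{8}$$

*Claim.* If $k_n\le j_n$, $k_n\to\infty$, $\sup_n(\sigma_{j_n}-\sigma_{k_n})<\infty$ and $h_{k_n}\to0$, then $h_{j_n}\to0$.

The number of long indices strictly between $k_n$ and $j_n$ is at most some integer $q$ independent of $n$. We use induction on $q$. If $q=0$, then by (8),
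$$\sum_{l=k_n}^{j_n-1}\varepsilon_lh_l\le\lambda h_{k_n}+\sum_{l>k_n,\ l\text{ short}}\varepsilon_lh_l\longrightarrow0.$$
Also $g(x_{k_n})\to0$ by (4). Hence (6) gives $\|x_{j_n}-x_{k_n}\|\to0$. By Proposition 3.2, $h$ is uniformly continuous on bounded subsets of $C$, so $h_{j_n}\to0$.

If $q\ge1$, let $l_n$ be the first long index strictly between $k_n$ and $j_n$, or $l_n=j_n$ if there is none. The case $q=0$ gives $h_{l_n}\to0$, and the induction hypothesis applies to $l_n\le j_n$. This proves the claim.

Let $W,\delta$ be as in (UG). For large $j$, let $m(j)$ be the largest index with $\sigma_j-\sigma_{m(j)}\ge W$. Then $m(j)\to\infty$ and $\sigma_j-\sigma_{m(j)}\le W+\lambda$. Choose $k(j)$ minimizing $h_k$ over $m(j)\le k<j$. By (UG) and (8),
$$\delta\,h_{k(j)}\le\sum_{l\ge m(j)}\varepsilon_l(\lambda-\varepsilon_l)h_l\longrightarrow0.$$
The claim gives $h_j\to0$. The other assertions follow from (4), (6) and Lemma 3.3. □

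The Opial-type argument of [1, Corollary 3.5] now gives convergence of the whole sequence.

**Corollary 3.6.** *Suppose that Assumption 1 and (UG) hold, and that $M'$ is weakly sequentially continuous on $C$. Then $\{x_k\}$ converges weakly to a solution of $(P1)$.*

Proof : Let $z,z'$ be weak cluster points. Each may serve as $x^*$. For either choice, $\Lambda(x_k)$ converges and $g(x_k)\to0$. Thus $D(z,x_k)$ and $D(z',x_k)$ converge. Subtracting, we see that $\langle M'(x_k),z-z'\rangle$ converges. Passing to the two subsequences gives $\langle M'(z)-M'(z'),z-z'\rangle=0$, so $z=z'$. □

In two situations the weaker condition (G) is enough.

**Theorem 3.7.** *Suppose that Assumption 1 and (G) hold. If $X$ is finite-dimensional, or if $T$ is also $\alpha$-strongly pseudomonotone, then $\{x_k\}$ converges in norm to a solution of $(P1)$.*

Proof : By (8) and (G), $h(x_k)\to0$ along a subsequence. In the first case, a further subsequence converges in norm to a point $z$, which is a solution by Lemma 3.3. In the second case, $h(x)\ge e\|x-x^*\|^\alpha$, so the subsequence converges in norm to $z=x^*$.

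Define $\Lambda$ with $z$ in place of $x^*$. Since $M$ is continuous and $M'$ is locally bounded at $z$, we have $\Lambda(x_k)\to0$ along the subsequence. By (5), this holds along the whole sequence. Hence $\frac b2\|x_k-z\|^2\le\Lambda(x_k)\to0$. □

If $T$ is strongly pseudomonotone ($\alpha=2$) with constant $e$ and Lipschitz with constant $\mu$, it has the pseudo-Dunn property with $t=\mu^2/e$ [1, Lemma 3.6]. So Theorem 3.7 extends the convergence assertion of [1, Theorem 3.7] as well.

## §4 Divergence Results Without the Uniform Condition

In this section we show that (UG) cannot be weakened. We first construct an orbit and then find an auxiliary function that generates it. Building examples by convex interpolation is a familiar technique in performance estimation [10]. The extension theorem we need is in Azagra, Le Gruyer and Mudarra [2].

**Proposition 4.1** [2, Theorem 2.4]. *Let $E$ be a real Hilbert space, and let $(z_k,c_k,\phi_k)\in E\times\mathbb R\times E^*$ be any family such that*
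$$c_j-c_k-\phi_k(z_j-z_k)\ge\tfrac12\|\phi_j-\phi_k\|_{E^*}^2,\quad\forall j,k.$$
*Then there is a convex function $N:E\to\mathbb R$ with $1$-Lipschitz derivative such that $N(z_k)=c_k$ and $N'(z_k)=\phi_k$ for all $k$.*

Repeated points cause no difficulty, since the inequalities force their data to agree. Below, $\mathbb C^d$ is a real Hilbert space with inner product $\operatorname{Re}\sum z_l\overline{w_l}$.

We need two technical lemmas, in both of which $\lambda=1$. An *$(n,\delta)$-window* is an interval of integers $[k^-,k^+)$ that contains exactly $n$ long indices and satisfies
$$\sum_{k^-\le k<k^+}\varepsilon_k(1-\varepsilon_k)\le\delta.$$
Put $\varepsilon_k'=1$ for long $k$ and $\varepsilon'_k=0$ for short $k$. On such a window,
$$\sum_{k^-\le k<k^+}|\varepsilon_k-\varepsilon_k'|\le2\delta. \tag{9}$$

**Lemma 4.2.** *If $\sigma_k\to\infty$ and (UG) fails, then for all $n\geq1$, $\delta>0$ and $k_0$ there is an $(n,\delta)$-window with $k^-\ge k_0$.*

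Proof : There is an interval of indices on which $\sum\varepsilon_k\ge\sigma_{k_0}+n+2\delta$ and $\sum\varepsilon_k(1-\varepsilon_k)<\delta$. Delete its indices below $k_0$. The remaining steps have sum at least $n+2\delta$, and the short ones contribute at most $2\delta$. So at least $n$ long indices remain. Cut the interval after the $n$-th of them. □

Let $Z=\mathbb C^2$ and $R=\operatorname{diag}(e^{i},e^{2i})$. Fix a smooth function $B:\mathbb R\to[0,\frac14]$ that is supported in $[\frac13,\frac23]$ and equals $\frac14$ on $[\frac25,\frac35]$. The next lemma produces an excursion of fixed size in $Z$ whose data nearly satisfy an interpolation inequality.

**Lemma 4.3.** *Let $0<\rho<\frac12$. For every sufficiently large $n$ there is $\delta\in(0,\rho)$ with the following property. Given an $(n,\delta)$-window $[k^-,k^+)$ and $u_{k^-}\in Z$ with $\|u_{k^-}\|\le\delta$, there are vectors $v_k\in Z$ such that the quantities*
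$$u_{k+1}=u_k-\varepsilon_k(I-R)(u_k-v_k), \tag{10}$$
$$U_k=\sum_{k^-\le l<k}\langle v_l,u_{l+1}-u_l\rangle,\qquad\tau_k=\frac{\sigma_k-\sigma_{k^-}}{\sigma_{k^+}-\sigma_{k^-}}$$
*satisfy, for all $k^-\le j,k\le k^+$:*

(a) *$\|v_k\|\le\rho$, and $v_k=0$ unless $\frac14<\tau_k<\frac34$;*

(b) *$\big|\|u_k\|-\sqrt2B(\tau_k)\big|\le\rho$ and $|U_k-B(\tau_k)^2|\le\rho$;*

(c) *$U_j-U_k-\langle v_k,u_j-u_k\rangle-\dfrac{\|v_j-v_k\|^2}{2\rho}\ge-\dfrac\rho n(\sigma_j-\sigma_k)^2$.*

Proof : We first treat steps that are exactly $1$. Let $\Gamma>0$ be a constant depending only on $\rho$, to be chosen below. Put
$$\omega_1=-2\Gamma\sin1,\qquad\omega_2=\Gamma\sin1,\qquad z(s)=B(s)(e^{i\omega_1s},e^{i\omega_2s}),$$
and for integers $\nu$ define
$$\bar u_\nu=R^\nu z(\nu/n),\qquad\bar v_\nu=(I-R)^{-1}(\bar u_{\nu+1}-R\bar u_\nu),\qquad\bar U_\nu=B(\nu/n)^2.$$
Then $\bar u_{\nu+1}-\bar v_\nu=R(\bar u_\nu-\bar v_\nu)$, which is (10) with step $1$. Since $R$ is unitary, taking squared norms gives
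$$\langle\bar v_\nu,\bar u_{\nu+1}-\bar u_\nu\rangle=\tfrac12\|\bar u_{\nu+1}\|^2-\tfrac12\|\bar u_\nu\|^2=\bar U_{\nu+1}-\bar U_\nu. \tag{11}$$

In the next estimates the implied constants depend only on $\Gamma$, and $B,B'$ are evaluated at $s=\nu/n$. We have
$$\bar v_\nu=\tfrac1n(I-R)^{-1}R^{\nu+1}z'(s)+O(n^{-2}),\qquad\bar u_{\nu+m}=R^{\nu+m}z(s)+O(|m|/n).$$
Using $e^{il}/(1-e^{il})=ie^{il/2}/(2\sin\frac l2)$, we obtain
$$n\langle\bar v_\nu,\bar u_{\nu+m}\rangle=\sum_{l=1}^2\frac{BB'\sin\big(l(m-\frac12)\big)-\omega_lB^2\cos\big(l(m-\frac12)\big)}{2\sin\frac l2}+O\Big(\frac{|m|+1}n\Big).$$
Also $\bar U_{\nu+m}-\bar U_\nu=2BB'm/n+O(m^2/n^2)$. Hence, for $m\ne0$,
$$\bar U_{\nu+m}-\bar U_\nu-\langle\bar v_\nu,\bar u_{\nu+m}-\bar u_\nu\rangle=\frac{BB'\chi(m)+\Gamma B^2\kappa(m)}n+O\Big(\frac{m^2}{n^2}\Big), \tag{12}$$
where
$$\chi(m)=2m-\sum_{l=1}^2\frac{\sin\big(l(m-\frac12)\big)+\sin\frac l2}{2\sin\frac l2}$$
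and
$$\begin{aligned}\kappa(m)&=-2\cos\tfrac12\,\big(\cos(m-\tfrac12)-\cos\tfrac12\big)+\tfrac12\big(\cos(2m-1)-\cos1\big)\\&=\big(\cos(m-\tfrac12)-\cos\tfrac12\big)^2.\end{aligned}$$
(This square is the classical device for exposing a chord of Carathéodory's trigonometric moment curve.)

Both $\chi$ and $\kappa$ vanish at $m=0$ and $m=1$, and $|\chi(m)|\le5|m|$. Since $\pi$ is irrational, $\kappa(m)>0$ at every other integer. Put $c_0=5\max|B'|$. Choose $\Gamma$ so that $\Gamma\kappa(m)\ge2c_0^2/\rho$ for the finitely many integers $m\notin\{0,1\}$ with $|m|<8c_0/\rho$. Then
$$BB'\chi(m)+\Gamma B^2\kappa(m)\ge-\frac\rho8m^2,\quad\forall m\in\mathbb Z.$$
For those finitely many $m$, this follows from $c_0B|m|\le\frac\rho8m^2+2c_0^2B^2/\rho$. For $|m|\ge8c_0/\rho$, it follows from $c_0|m|\le\frac\rho8m^2$.

Since $\|\bar v_\nu\|=O(1/n)$, we conclude from (12) that, for all large $n$, all $\nu$ and all $m\ne0$,
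$$\bar U_{\nu+m}-\bar U_\nu-\langle\bar v_\nu,\bar u_{\nu+m}-\bar u_\nu\rangle-\frac{\|\bar v_{\nu+m}-\bar v_\nu\|^2}{2\rho}\ge-\frac{\rho m^2}{5n}. \tag{13}$$
Fix such an $n$, large enough that also $n>12$ and $\|\bar v_\nu\|\le\rho$ for all $\nu$.

Now consider an $(n,\delta)$-window. Let $\nu(k)$ be the number of long indices in $[k^-,k)$, and set $v_k=\bar v_{\nu(k)}$. From here on the implied constants may depend on $n$, but not on the window.

The sequence $\bar u_{\nu(k)}$ starts at $0$ and satisfies (10) with $\varepsilon'_k$ in place of $\varepsilon_k$. The maps $I-\varepsilon_k(I-R)$ are nonexpansive. So (9) gives
$$u_k=\bar u_{\nu(k)}+O(\delta),\qquad\tau_k=\nu(k)/n+O(\delta).$$
Group the terms of $U_k$ by the value of $\nu(l)$. There are at most $n+1$ groups, and each telescopes. By (11), $U_k=\bar U_{\nu(k)}+O(\delta)$. This proves (a) and (b) for small $\delta$.

If $\nu(j)=\nu(k)$, the left side of (c) is exactly zero. If $m=\nu(j)-\nu(k)\ne0$, it is at least $-\rho m^2/(4n)$ for small $\delta$, by (13). Since $|\sigma_j-\sigma_k|\ge|m|/2$, (c) follows. □

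In the next theorem, slowly rotating components are added to $Z$. They supply the energy for the excursions, and their motion compensates for the negative term in (c).

**Theorem 4.4.** *Let $b,t,\theta>0$, and let $\{\varepsilon_k\}\subset(0,2b/t]$ violate (UG). Then there are a separable real Hilbert space $X=C$, an operator $T$, an auxiliary function $M$ with modulus $b$, and a point $x_0$ such that:*

(i) *$T$ is linear, compact and injective, and $\langle Tx,x\rangle=\frac1t\|Tx\|^2$ for all $x$;*

(ii) *$M'$ is weakly sequentially continuous and Lipschitz with constant $(1+\theta)b$;*

(iii) *the sequence of Algorithm 1 has a nonzero weak cluster point.*

*By (i), $T$ has the pseudo-Dunn property with constant $t$, and $0$ is the only solution of $(P1)$. If (G) also fails, one can take $X=\mathbb R^2$.*

Proof : Replacing $(T,M,\varepsilon_k)$ by $(\frac2tT,\frac1bM,\varepsilon_k/\lambda)$ does not change the iterates. So we may assume that $t=2$ and $b=\lambda=1$.

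If (G) fails, take $X=\mathbb C$, $M=\frac12|\cdot|^2$, $Tx=(1-i)x$ and $x_0=1$. Then
$$|x_{k+1}|^2=\big(1-2\varepsilon_k(1-\varepsilon_k)\big)|x_k|^2.$$
Each factor is at least $\frac12$, and $\sum\varepsilon_k(1-\varepsilon_k)<\infty$. Hence $|x_k|$ has a positive limit, which proves the theorem in this case.

From now on we assume (G). Fix $\eta\in(0,\frac1{20})$ with $(1-9\eta)^{-1}\le1+\theta$, and put $a=1-2\eta$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,\frac13]$ and $\frac\pi2$ on $[\frac23,\infty)$. Let $\mu>0$ be a sufficiently small parameter. All implied constants in this proof depend only on $\eta$, $B$ and $\varphi$.

*Step 1: the windows and the stages.* We select windows successively for $q=1,2,\dots$. At the same time we define $u_k,v_k$ for all $k$ by (10), with $u_0=0$ and with $v_k=0$ outside the windows. If no further window were selected, $u_k$ would tend to $0$. This follows from (G) and
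$$|1-\varepsilon_k(1-e^{il})|^2=1-\varepsilon_k(1-\varepsilon_k)|1-e^{il}|^2,\qquad l=1,2.$$

For the $q$-th window take $\rho=\mu^24^{-q}$. Choose $n$ large enough for Lemma 4.3, and a power of two $L$, such that
$$\mu2^{-q}\le n/L^2\le4\mu2^{-q},\qquad2^q\mu^{-2}\le L\le\mu(n-1). \tag{14}$$
This is possible for every large $n$. We call $L$ the *scale* of the window. Let $\delta$ be given by Lemma 4.3. By Lemma 4.2, choose an $(n,\delta)$-window so late that $\|u_{k^-}\|\le\delta$ and that the gap before it can be filled as described next. On this window, take $v_k$ from Lemma 4.3. Note that $\|u_k\|\le1$ for all $k$.

We measure time by $\sigma_k$. Let $\Delta$ be the duration of the gap before the window, and let $L'$ be the scale of the preceding window. For $q=1$ the gap starts at time $0$ and $L'=L$. Choose a power of two $L^*$ with $8L^*/\mu\le\Delta<16L^*/\mu$. If the window is late enough, then $L^*>\max\{L',L\}$. Divide the gap into intervals with the scales
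$$L',\,2L',\,\dots,\,L^*,\,L^*/2,\,\dots,\,L,$$
with durations proportional to these scales. The proportionality factor lies in $[2/\mu,16/\mu]$. Move each interior division point forward to the nearest $\sigma_k$. The ratio of duration to scale then lies in $[1/\mu,17/\mu]$ for each interval.

These intervals and the windows are the *stages* $[s_r,s_{r+1}]$, $r\ge0$, where $s_r=\sigma_{k_r}$. Let $\ell_r$ be the duration and $L_r$ the scale of stage $r$. If the stage is a window, let $\rho_r,n_r$ be its parameters. Otherwise put $\rho_r=\mu^24^{-r}$.

By (9) and (14), the $q$-th window contributes at most $8\mu2^{-q}$ to $\sum\ell_r/L_r^2$. The gap before it contributes at most $\frac{34}\mu(\frac1{L'}+\frac1L)=O(\mu2^{-q})$. Thus
$$\frac12\le\frac{L_{r+1}}{L_r}\le2,\qquad\mu^{-2}\le L_r\le\mu\ell_r,\qquad\sum_r\frac{\ell_r}{L_r^2}=O(\mu),\qquad\sum_r\sqrt{\rho_r}\le3\mu. \tag{15}$$
For each window we also have
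$$\rho_r/n_r\le\mu/L_r^2. \tag{16}$$
Put $J_r=[s_{r-1},s_{r+1}]$, where $s_{-1}=0$, and $\beta_r=|J_r|/L_r^2$. Then $\beta_r\ge1/L_r$ and $\sum\beta_r=O(\mu)$. In particular, $L_r\to\infty$.

*Step 2: the operator.* For an integer $d=d_r$, let $E_r=\mathbb C^d$ and
$$\Omega_r=\frac1{L_r}\operatorname{diag}\Big(1+\frac ld\Big)_{l=1}^d,\qquad w_r(s)=d^{-1/2}e^{is\Omega_r}(1,\dots,1).$$
We choose $d$ so large that
$$\|w_r(s)-w_r(s')\|\ge\tfrac14\min\{|s-s'|/L_r,\,1\},\quad\forall s,s'\in J_r. \tag{17}$$
To see that this is possible, put $y=|s-s'|/L_r$. The squared distance is $\frac2d\sum_l\big(1-\cos((1+\frac ld)y)\big)$. For $y\le1$, it is at least $4y^2/\pi^2$. For $1\le y\le|J_r|/L_r$, it converges uniformly as $d\to\infty$ to
$$2-2\int_1^2\cos(xy)\,dx\ \ge\ 2-4\sin\tfrac12\ >\ \tfrac1{16}.$$

Define
$$X=Z\oplus\bigoplus_{r\ge0}E_r,\qquad T_r=I-e^{i\Omega_r/a},\qquad T=(I-R)\oplus\bigoplus_{r\ge0}T_r.$$
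The operator $I-T$ is unitary, so $\langle Tx,x\rangle=\frac12\|Tx\|^2$. Each block is finite-dimensional and injective, and $\|T_r\|=O(1/L_r)\to0$. This proves (i). We shall also use
$$aT_r=-i\Omega_r+O(L_r^{-2}),\qquad T_r^{-1}=ai\Omega_r^{-1}+O(1). \tag{18}$$

*Step 3: the slow components.* For $s=s_r+\tau\ell_r$ with $0\le\tau\le1$, put $B_r(s)=B(\tau)$ if stage $r$ is a window, and $B_r(s)=0$ otherwise. On this stage define
$$\big(A_r(s),A_{r+1}(s)\big)=\sqrt{1-\tfrac2aB_r(s)^2}\ \big(\cos\varphi(\tau),\sin\varphi(\tau)\big),$$
and let all other amplitudes $A_{r'}$ vanish there. On stage $r$ we then have
$$\tfrac a2(A_r^2+A_{r+1}^2-1)+B_r^2=0,\qquad\max\{A_r,A_{r+1}\}\ge\tfrac12. \tag{19}$$
Each $A_r:[0,\infty)\to[0,1]$ is smooth, is supported in $J_r$, and is constant near every stage endpoint. By (15),
$$A_r'=O(\mu/L_r),\qquad A_r''=O(\mu^2/L_r^2),\qquad\int|A_r'|=O(1).$$
Put $f_r=A_r'\,T_r^{-1}w_r$. Then
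$$\|f_r\|=O(\mu),\qquad\|f_r'\|=O(\mu/L_r). \tag{20}$$
Let $p_r:[0,\infty)\to E_r$ be the continuous piecewise affine path with $p_r(0)=A_r(0)w_r(0)$ and
$$p_r'(s)=-T_r\big(a\,p_r(\sigma_k)-f_r(\sigma_k)\big),\qquad\sigma_k<s<\sigma_{k+1}. \tag{21}$$
For $r\ge1$, this path vanishes on $[0,s_{r-1}]$.

We estimate the error $\zeta_r=p_r-A_rw_r$. By (18),
$$-T_r(aA_rw_r-f_r)=(A_rw_r)'+O(L_r^{-2}),$$
and $(A_rw_r)''=O(L_r^{-2})$. Therefore
$$\zeta_r'(s)=-aT_r\zeta_r(\sigma_k)+O(L_r^{-2})\mathbf 1_{J_r}(s),\qquad\sigma_k<s<\sigma_{k+1}.$$
The maps $I-a\varepsilon_kT_r$ are nonexpansive, so summing the errors gives $\|\zeta_r(\sigma_k)\|=O(\beta_r)$. Substituting this back, and using $\beta_r\ge1/L_r$, we obtain on all of $[0,\infty)$
$$\|\zeta_r\|=O(\beta_r),\qquad\|\zeta_r'\|=O(\beta_r/L_r),\qquad\|p_r\|=O(1),\qquad\|p_r'\|=O(1/L_r). \tag{22}$$
Finally, $p_r'=iA_r\Omega_rw_r+A_r'w_r+\zeta_r'$ and $\langle i\Omega_r^{-1}w_r,w_r\rangle=0$. Thus (18) and (22) give
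$$\langle f_r,p_r'\rangle=aA_rA_r'+O(\beta_r|A_r'|). \tag{23}$$

*Step 4: balancing each stage.* If stage $r$ is a window, let $v_k^r,U_k^r$ be the quantities of Lemma 4.3 for $k_r\le k\le k_{r+1}$. Extend them to all $k\ge0$ by their endpoint values, so that $v_k^r=0$ off the window. For other stages put $v^r_k=0$ and $U_k^r=0$.

For positive weights $\gamma_r$, define paths in $E_r\oplus E_{r+1}$ and numbers $Y_k^r$ by
$$\xi^r=(\gamma_rp_r,\gamma_{r+1}p_{r+1}),\qquad F^r=\mathbf 1_{[s_r,s_{r+1}]}\cdot(\gamma_rf_r,\gamma_{r+1}f_{r+1}),$$
$$Y_k^r=\int_0^{\sigma_k}\langle F^r,(\xi^r)'\rangle\,ds+U_k^r.$$
The path $F^r$ is smooth, because $f_r$ and $f_{r+1}$ vanish near the stage endpoints. By (23) and Lemma 4.3 (b),
$$Y^r_{k_{r+1}}=\gamma_{r+1}^2\big(\tfrac a2+O(\beta_{r+1})\big)-\gamma_r^2\big(\tfrac a2+O(\beta_r)\big)+O(\rho_r),$$
where the three error terms do not depend on the weights.

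Starting from $\gamma_0=1$, choose $\gamma_{r+1}>0$ so that this expression is zero. As long as $\frac12\le\gamma_r^2\le2$, this is possible and gives
$$\gamma_{r+1}^2-\gamma_r^2=O(\beta_r+\beta_{r+1}+\rho_r).$$
These errors have total sum $O(\mu)$. So for small $\mu$ the induction continues, and $\gamma_r^2=1+O(\mu)$ uniformly in $r$. Using (19), (23) and Lemma 4.3 (b), we conclude that
$$Y_k^r=0\ \text{ unless }k_r<k<k_{r+1},\qquad Y_k^r=O(\mu)\ \text{ for all }k. \tag{24}$$

*Step 5: the interpolation inequality.* In this step fix $r$, drop the superscript $r$, and write $\xi_k=\xi(\sigma_k)$ and $F_k=F(\sigma_k)$. Put
$$Q_{jk}=Y_j-Y_k-\langle F_k,\xi_j-\xi_k\rangle-\langle v_k,u_j-u_k\rangle-\frac{\|F_j-F_k\|^2}{4\eta}-\frac{\|v_j-v_k\|^2}{2\rho_r}.$$
We claim that, for small $\mu$,
$$Q_{jk}\ge-\frac\eta4\|\xi_j-\xi_k\|^2,\quad\forall j,k\ge0. \tag{25}$$
If neither index lies in $(k_r,k_{r+1})$, then $Q_{jk}=0$. So suppose that one of them does, and put $y=|\sigma_j-\sigma_k|/L_r$.

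First we show that
$$\|\xi_j-\xi_k\|\ge c\min\{y,1\} \tag{26}$$
for an absolute constant $c>0$. Write $\{s,s'\}=\{\sigma_j,\sigma_k\}$ with $s$ in stage $r$. By (19), there is $r'\in\{r,r+1\}$ with $A_{r'}(s)\ge\frac12$. With $A=A_{r'}$ and $w=w_{r'}$,
$$\|A(s)w(s)-A(s')w(s')\|^2=(A(s)-A(s'))^2+A(s)A(s')\|w(s)-w(s')\|^2.$$
If $A(s')\le\frac14$, the first term is at least $\frac1{16}$. Otherwise $s'\in J_{r'}$, and (17) bounds the second term below by an absolute multiple of $\min\{y,1\}^2$. By (22), $\|\zeta_{r'}(s)-\zeta_{r'}(s')\|=O(\mu)\min\{y,1\}$. This proves (26).

Next we show that
$$Q_{jk}\ge-O(\mu)\min\{y,1\}^2. \tag{27}$$
If $y\ge1$, every term of $Q_{jk}$ is $O(\mu)$, by (20), (22), (24) and Lemma 4.3 (a).

Let $y<1$. By (20) and (22), the terms of $Q_{jk}$ involving $F$ add up to
$$\int_{\sigma_k}^{\sigma_j}\langle F(s)-F_k,\xi'(s)\rangle\,ds-\frac{\|F_j-F_k\|^2}{4\eta}=O(\mu y^2).$$
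The remaining terms have the form of the left side of Lemma 4.3 (c), and they vanish unless the stage is a window. For a window, there are two cases. If both indices lie in $[k_r,k_{r+1}]$, the sum of these terms is at least $-\mu y^2$, by (c) and (16). If one index lies outside, both times are within $L_r\le\ell_r/4$ of an endpoint of the stage. By (a), $v_l=0$ for all $l$ between $j$ and $k$ inclusive, so the sum is zero. This proves (27).

For small $\mu$, (26) and (27) give (25) for all $r$ simultaneously.

*Step 6: the auxiliary function.* Give $E_r\oplus E_{r+1}\oplus Z$ the Hilbert norm
$$|(\xi,u)|_r^2=4\eta\|\xi\|^2+\rho_r\|u\|^2.$$
We continue to write gradients with respect to the original inner product. Consider the following points, values and gradients, for $k\ge0$:
$$(\xi_k^r,u_k),\qquad\tfrac\eta2\|\xi_k^r\|^2+Y_k^r,\qquad(\eta\xi_k^r+F_k^r,\ v_k^r).$$
By (25), the left side of the inequality in Proposition 4.1 is at least
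$$\frac\eta4\|\xi^r_j-\xi^r_k\|^2+\frac{\|F^r_j-F^r_k\|^2}{4\eta}+\frac{\|v^r_j-v^r_k\|^2}{2\rho_r}\ \ge\ \frac{\|\eta(\xi^r_j-\xi^r_k)+F^r_j-F^r_k\|^2}{8\eta}+\frac{\|v^r_j-v^r_k\|^2}{2\rho_r}.$$
The last expression is half the squared dual norm of the difference of the gradients. Hence these data are interpolated by a convex function $N_r$ whose derivative is $1$-Lipschitz for $|\cdot|_r$. For $r\ge1$, the datum $k=0$ gives $N_r(0)=0$ and $N_r'(0)=0$.

For $P=(P^Z,P^0,P^1,\dots)\in X$, write $\pi_rP=(P^r,P^{r+1},P^Z)$ and define
$$N(P)=\frac\eta2\|P^0\|^2+\sum_{r\ge0}N_r(\pi_rP).$$
For small $\mu$ we have $\sum\rho_r\le8\eta$, and so $\sum_r|\pi_rP|_r^2\le8\eta\|P\|^2$. For $r\ge1$:

- $0\le N_r(\pi_rP)\le\frac12|\pi_rP|_r^2$;
- the $E_r\oplus E_{r+1}$-component of $N_r'(\pi_rP)$ has norm at most $2\sqrt\eta\,|\pi_rP|_r$;
- its $Z$-component has norm at most $\sqrt{\rho_r}\,|\pi_rP|_r$.

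Each $E_r$ occurs in at most two terms of the series, and $\sum\sqrt{\rho_r}<\infty$. Therefore both the series for $N$ and the series of gradients converge. Denote the sum of the latter by $N'$. Adding the first-order remainders of all the terms gives
$$0\le N(P+Q)-N(P)-\langle N'(P),Q\rangle\le\frac{9\eta}2\|Q\|^2. \tag{28}$$
Thus $N$ is convex and Fréchet differentiable, with Lipschitz gradient $N'$.

Each $E_r$-component of $N'(P)$ is a continuous function of finitely many coordinates of $P$. The $Z$-component is a series of such functions that converges uniformly on bounded sets. Since $N'$ is bounded on bounded sets, it is weakly sequentially continuous.

Let $H=\frac12\|\cdot\|^2-N$, and let $M=H^*$ be its Fenchel conjugate. By (28), $H$ is strongly convex with modulus $1-9\eta$ and has a $1$-Lipschitz gradient. On a Hilbert space, conjugation exchanges strong convexity with modulus $c$ and $c^{-1}$-Lipschitz continuity of the gradient [4, Theorem 18.15]. So $M$ has modulus $1$, and $M'=(H')^{-1}$ is Lipschitz with constant $(1-9\eta)^{-1}\le1+\theta$.

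If $z_n\rightharpoonup z$, then $\{M'(z_n)\}$ is bounded. Each of its weak cluster points $P$ satisfies $H'(P)=z$, because $H'$ is weakly sequentially continuous. Hence $M'(z_n)\rightharpoonup M'(z)$. This proves (ii).

*Step 7: the orbit.* Define the finitely supported vectors
$$P_k=\Big(u_k,\ \big(\gamma_rp_r(\sigma_k)\big)_{r\ge0}\Big),\qquad x_k=\Big(u_k-v_k,\ \big(\gamma_r(a\,p_r(\sigma_k)-f_r(\sigma_k))\big)_{r\ge0}\Big).$$
We have $\pi_rP_k=(\xi_k^r,u_k)$. Adding the prescribed gradients shows that $N'(P_k)$ has $Z$-component $v_k$ and $E_r$-component $\gamma_r(2\eta\,p_r(\sigma_k)+f_r(\sigma_k))$. Hence $H'(P_k)=x_k$, that is, $M'(x_k)=P_k$. By (10) and (21),
$$M'(x_{k+1})=M'(x_k)-\varepsilon_kTx_k.$$
So $\{x_k\}$ is the sequence generated by Algorithm 1 from $x_0$. It is bounded by the first assertion of Theorem 3.5.

Each window contains an index $k$ with $\frac25\le\tau_k\le\frac35$. At this index, Lemma 4.3 gives
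$$\|u_k-v_k\|\ge\tfrac{\sqrt2}4-2\mu^2\ge\tfrac14.$$
Take a weakly convergent subsequence of $\{x_k\}$ along these indices. Since $Z$ is finite-dimensional, the $Z$-component of its limit has norm at least $\frac14$. This proves (iii). □

In this example we may replace $C=X$ by a closed ball centered at $0$ that contains the orbit. The orbit and the solution set do not change. On this ball, $T$ is monotone and weak-to-norm continuous, and $M'$ is Lipschitz and weak-to-weak continuous. So restoring the regularity hypotheses of [1] on $T$ and $M$ would not allow a weaker step condition.

Theorems 3.5, 3.7 and 4.4 together give the characterization announced in §1.

**Corollary 4.5.** *Fix $b,t>0$ and a sequence $\{\varepsilon_k\}\subset(0,2b/t]$. The following are equivalent:*

(a) *Condition (UG) holds.*

(b) *For every reflexive $X$, all $C,T,M$ satisfying Assumption 1 with these constants, and every $x_0\in C$, all weak cluster points of the sequence of Algorithm 1 solve $(P1)$.*

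*If (b) is restricted to finite-dimensional spaces, it is equivalent to (G).*

The upper bound $2b/t$ cannot be raised for constant steps: with $X=C=\mathbb R$, $Tx=tx$, $M(x)=\frac b2x^2$ and $x_0\neq0$, any larger constant step gives an unbounded orbit. We do not classify variable step sequences that exceed $2b/t$ infinitely often.

## References

[1] The source paper, §3, *Convergence Results With Strong Convexity*. Result numbers refer to that section.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* 274 (2018); arXiv:1706.02235.

[3] S. Bartz, H. H. Bauschke and Y. Gao, Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

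[5] M. N. Bùi and P. L. Combettes, Bregman forward-backward operator splitting, *Set-Valued Var. Anal.* 29 (2021); arXiv:1908.03878.

[6] G. Cohen, Auxiliary problem principle extended to variational inequalities, *J. Optim. Theory Appl.* 59 (1988), 325–333.

[7] N. El Farouq, Pseudomonotone variational inequalities: convergence of the auxiliary problem method, *J. Optim. Theory Appl.* 111 (2001).

[8] C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.* 40 (1972), 369–372.

[9] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.* 67 (1979), 274–276.

[10] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017), 307–345.

[11] L. C. Zeng, L. J. Lin and J. C. Yao, Auxiliary problem method for mixed variational-like inequalities, *Taiwanese J. Math.* 10 (2006), 515–529.

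[12] D. L. Zhu and P. Marcotte, Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities, *SIAM J. Optim.* 6 (1996), 714–726.
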